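\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Limits of Distance-Weak Oracles\\ for Semi-Supervised Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distance-weak oracle may answer ``not-sure'' to a same-cluster query, depending on where the two points lie. Kim and Ghosh showed that a clustering with margin $\gamma$ can still be recovered if each cluster has a point within $c$ radii of its mean. They need $c<\min\{2\rho-1,\gamma-\nu+1\}$ for a $(\nu,\rho)$ local oracle and $c<2\rho-1$ for a $\rho$ global oracle. We prove that the local oracle needs no central point at all when $\nu\le1+\max\{\sqrt2,2\rho\}$, and that this threshold is exact for all $\gamma\le\sqrt5$ and $\rho<1$. Recovery then takes polynomial time and $\mathrm{poly}(k,1/(\gamma-1))$ queries, whatever the size and dimension of the data. For arbitrary $\nu$ we raise the local constant to $\max\{2\rho-1,\gamma/\nu\}$. For the global oracle we determine the best constant for all parameters: it is $\max\{2\rho-1,\min\{\rho,\gamma-2\}\}$.
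\end{abstract}

\section{Introduction}
A dataset often has several well-separated clusterings, and only a domain expert can tell which one is wanted. In the semi-supervised active clustering (SSAC) framework of Ashtiani et al.~\cite{akb}, the expert answers same-cluster queries. For a fixed margin, $O(k^2\log k+k\log n)$ answers determine $k$ clusters on $n$ points. Later work treats more general margins with an oracle that always answers~\cite{b20,b21}, and oracles whose errors are random, semi-random or few in number~\cite{ms,dmt,dpt}.

Kim and Ghosh~\cite{kg,kgext} proposed local and global distance-weak oracles, which abstain on pairs that are geometrically confusing. Such abstentions are systematic and can affect most pairs, so the results above do not apply. To our knowledge, the two theorems of~\cite{kg} are still the best guarantees for these oracles. Both require a point in each cluster that the oracle can link to every other member. They say nothing if $\rho\le1/2$, or if a cluster is hollow.

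This leads us to ask: ``How weak can the oracle become before its clustering is lost?'' We answer by exploiting negative responses. Our main observation is that, for a local oracle with $\nu\le1+\sqrt2$, the true clustering \emph{maximizes} the $k$-means cost among partitions that respect the negative answers. A semidefinite program on a small sample turns this into an algorithm that needs neither central points nor positive answers. We also enlarge both constants of~\cite{kg}, and give matching impossibility results for every global oracle and for wide ranges of local oracles.

Several of our tools are borrowed. The semidefinite constraints are adapted from Peng and Wei~\cite{pw}, with cannot-link entries as in~\cite{prs}. Reading the solution as denoised data is due to Mixon et al.~\cite{mvw}, and solving on a sample appears in~\cite{cmvx}. Those papers minimize the cost; maximizing it is known as anticlustering~\cite{spath}. We also use sensitivity sampling~\cite{ls}, leverage scores~\cite{dmm}, means of small samples~\cite{iki} and cluster trees~\cite{bbv}. Sorting around an estimated mean comes from~\cite{akb}, and querying from a central point comes from~\cite{kg}.

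\section{Problem Setting}
Let $\cX\subset\R^m$ have $n$ points and let $d$ be the Euclidean distance. For nonempty $B\subseteq\cX$, write $\mu(B)$ for its mean, $r(B)=\max_{x\in B}d(x,\mu(B))$ for its radius, and $a(B)$ for a point of $B$ nearest to $\mu(B)$. Fix $\gamma>1$ and put $\eps=\min\{\gamma-1,1\}$.

\begin{defn}[Margin and centrality]
A set $B$ has \emph{$\gamma$-margin} if $d(y,\mu(B))>\gamma r(B)$ for all $y\in\cX\setminus B$. For $c\in(0,1]$, it is \emph{$c$-central} if $d(a(B),\mu(B))\le c\,r(B)$. It is \emph{admissible} if it has both properties. A clustering has one of these properties if all its clusters do.
\end{defn}
Every set is $1$-central. If $B$ has $\gamma$-margin, then
\begin{equation}\label{eq:gap}
d(x,y)>(\gamma-1)r(B)\ge\eps r(B)\qquad(x\in B,\ y\in\cX\setminus B).
\end{equation}

\paragraph{Problem Formulation} An unknown partition $\cC=\{C_1,\dots,C_k\}$ of $\cX$, with $k\ge2$, has $\gamma$-margin. We call its parts \emph{true clusters}. For $x\in C_i$ put $\mu_x=\mu(C_i)$, $r_x=r(C_i)$ and $h(x)=d(x,\mu_x)$. The algorithm knows $\cX$, $k$ and the model parameters. To \emph{recover} $\cC$ is to output it exactly with probability at least $1-\delta$, where $\delta\in(0,1/2)$. In~\cite{kg} the clustering is also center-based: each point is nearest to its own mean. Our algorithms do not need this, and all our counterexamples satisfy it.

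\begin{defn}[Weak oracle]
A weak oracle is a symmetric function $Q:\cX^2\to\{1,0,-1\}$ such that $1$ is given only to pairs in one true cluster and $-1$ only to pairs in different true clusters. The value $0$ means not-sure.
\end{defn}

Our first two algorithms use the following lemma in place of binary search. Complete proofs of all statements are in the appendix.

\begin{lemma}\label{lem:list}
For any $z\in\R^m$ one can compute, without queries, a list $\cL(z)$ of at most $17k/\eps^2$ subsets of $\cX$ that contains every true cluster $C$ with $d(z,\mu(C))\le\eps r(C)/3$.
\end{lemma}

A \emph{weighted sample} of size $N$ from a distribution $p$ consists of independent draws $x_1,\dots,x_N$ with weights $w_i=1/(Np(x_i))$.

\section{SSAC with Distance-Weak Oracles}
We take the two sets of confusing pairs from~\cite{kg}. Our oracles \emph{may} abstain on these pairs and must answer all others. An oracle that abstains on every confusing pair, as in~\cite{kg}, is called \emph{strict}. All our algorithms therefore apply to strict oracles.

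\paragraph{Local Distance-Weak Oracle} This oracle can miss a difference between nearby points, or a match between distant ones.

\begin{defn}[Local oracle]
Let $\nu\ge1$ and $\rho\in(0,1]$. A weak oracle is \emph{$(\nu,\rho)$ local} if $Q(x,y)=0$ occurs only when
\begin{itemize}
\item[(a)] $x,y$ are in different clusters and $d(x,y)<(\nu-1)\min\{h(x),h(y)\}$, or
\item[(b)] $x,y$ are in the same cluster and $d(x,y)>2\rho r_x$.
\end{itemize}
\end{defn}

\begin{algorithm}[ht]
\caption{Maximum-Variance SSAC (the parameters $N,M,\xi$ are set in Appendix~\ref{app:sdp})}\label{alg:sdp}
\begin{algorithmic}[1]
\STATE $U=\cX$
\FOR{$k'=k$ down to $1$}
\STATE If $|U|=k'$, output the points of $U$ as singletons and stop.
\STATE \textbf{Phase 1.} Choose $k'$ seeds $S\subseteq U$ by $k$-means++. Let $\Gamma=\sum_{x\in U}d(x,S)^2$, and let $V(x)\subseteq U$ be the Voronoi cell containing $x$.
\STATE Draw a weighted sample of size $N$ from $p(x)=\frac{d(x,S)^2}{2\Gamma}+\frac1{2k'|V(x)|}$ and query all its pairs.
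\STATE Find a feasible $Z$ within $\xi$ of the maximum of $F(Z)=\frac12\sum_{i,j}Z_{ij}d(x_i,x_j)^2$ subject to
\[\textstyle Z\succeq0,\quad Z_{ij}\ge0,\quad\sum_iZ_{ij}=w_j,\quad Z_{ij}=0\text{ whenever }Q(x_i,x_j)=-1.\]
\STATE Put $z_j=\sum_iZ_{ij}x_i/w_j$.
\STATE \textbf{Phase 2.} Call $B\in\bigcup_j\cL(z_j)$ a candidate if $B\subseteq U$, $B$ has $\gamma$-margin, and the indices $j$ with $d(z_j,\mu(B))\le\eps r(B)/6$ have total weight at least $|B|/4$.
\STATE For each candidate $B$, query a point of $B$ farthest from $\mu(B)$ against $M$ independent uniform points of $B$. Discard $B$ if an answer is $-1$.
\STATE Output a remaining candidate that maximizes $|B|r(B)^2$ and remove it from $U$. Abort if none remains.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In a hollow cluster there may be no point whose positive answers reveal the cluster. Our main theorem shows that no such point is needed.

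\begin{theorem}\label{thm:free}
Let the oracle be $(\nu,\rho)$ local with $\nu\le1+\max\{\sqrt2,2\rho\}$. Then every clustering with $\gamma$-margin can be recovered with $\mathrm{poly}(k/\eps)\log(1/\delta)$ queries, in time polynomial in the input size, $1/\eps$ and $\log(1/\delta)$.
\end{theorem}
\noindent{\it Sketch of Proof.} The kernel $\frac12(h(x)^2+h(y)^2-d(x,y)^2)$ is positive semidefinite on each cluster. If $\nu\le1+\sqrt2$, it is also positive on every not-sure pair from different clusters. Hence the true clustering is nearly optimal in Algorithm~\ref{alg:sdp}, and the margin forces the points $z_j$ to be close to the true means on average. The case $\nu\le1+2\rho$ uses Algorithm~\ref{alg:tour}.

\begin{algorithm}[ht]
\caption{Elimination SSAC (trial centers and tests are specified in Appendix~\ref{app:tour})}\label{alg:tour}
\begin{algorithmic}[1]
\STATE $\cF=\emptyset$
\FOR{$j=1$ to $k$}
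\STATE Let $\Pi$ be the orthogonal projection of $\R^{\cX}$ onto the span of $\mathbf 1_{\cX}$ and the indicators $\mathbf 1_B$, $B\in\cF$.
\STATE Generate trial centers $z$ from $p(x)=\Pi_{xx}/\operatorname{tr}\Pi$. Add the admissible sets of each $\cL(z)$ to $\cF$.
\STATE Test every pair of sets in $\cF$ and delete the refuted sets. If more than $k$ remain, keep $k$ of largest cardinality.
\ENDFOR
\STATE Output $\cF$.
\end{algorithmic}
\end{algorithm}

For larger $\nu$ central points become useful. It is enough that such a point recognizes its own cluster \emph{or} rejects all the others.

\begin{theorem}\label{thm:local}
Let the oracle be $(\nu,\rho)$ local, and let $\cC$ be $c$-central with $\gamma$-margin.
\begin{itemize}
\item[(i)] If $c\le\max\{2\rho-1,\gamma/\nu\}$, then $\cC$ can be recovered with $k^{O(1/\eps^2)}\log(1/\delta)$ queries.
\item[(ii)] If $c\le\gamma-2$ and $c^2\nu(\nu-2)\le\gamma^2$, then $\cC$ can be recovered with $O(k\log^2(k/\delta))$ queries.
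\end{itemize}
The running time is at most the query bound times a polynomial in the input size.
\end{theorem}
\noindent{\it Sketch of Proof.} In (i), pairwise tests reduce the list to $k$ sets without losing the large true clusters. Although we cannot yet tell which sets are true, the leverage scores $\Pi_{xx}$ give enough mass to the next cluster. In (ii), the admissible sets form a tree, which we search from the root.

\begin{remark}
The constant of~\cite[Theorem 1]{kg} is $\min\{2\rho-1,\gamma-\nu+1\}$ minus a slack term. It is positive only if $\rho>1/2$ and $\nu<\gamma+1$. Theorem~\ref{thm:local}(i) gives a positive constant for all $\rho$ and $\nu$. On the whole range $\nu<\gamma+1$, centrality is unnecessary if $\gamma\le\sqrt2$ (Theorem~\ref{thm:free}) or $\gamma\ge3$ (Theorem~\ref{thm:local}(ii) with $c=1$).
\end{remark}

\paragraph{Global Distance-Weak Oracle} This oracle is sure of a difference only if both points lie well inside their clusters.

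\begin{defn}[Global oracle]
Let $\rho\in(0,1]$. A weak oracle is \emph{$\rho$ global} if $Q(x,y)=0$ occurs only when
\begin{itemize}
\item[(a)] $x,y$ are in different clusters, and $h(x)>\rho r_x$ or $h(y)>\rho r_y$, or
\item[(b)] $x,y$ are in the same cluster and $d(x,y)>2\rho r_x$.
\end{itemize}
\end{defn}

\begin{theorem}\label{thm:global}
Let the oracle be $\rho$ global, and let $\cC$ be $c$-central with $\gamma$-margin, where
\[c\le c^*:=\max\{2\rho-1,\ \min\{\rho,\gamma-2\}\}.\]
Then $\cC$ can be recovered. The query and time bounds are those of Theorem~\ref{thm:local}(i) if $c\le2\rho-1$, and those of Theorem~\ref{thm:local}(ii) if $c\le\min\{\rho,\gamma-2\}$.
\end{theorem}
The first term of $c^*$ is the constant of~\cite[Theorem 2]{kg} without its slack. The second is new.

\section{Impossibility Results}
Call a choice of parameters \emph{ambiguous} if some dataset has two different admissible, center-based clusterings with the same number of clusters, and one function $Q$ is an oracle for both. Every algorithm then fails with probability at least $1/2$ on one of them, even if it queries all pairs.

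\begin{theorem}\label{thm:lower}
The following choices are ambiguous.
\begin{itemize}
\item[(a)] Local oracle, $c=1$, $\gamma\le\sqrt5$, $\rho<1$ and $\nu>1+\max\{\sqrt2,2\rho\}$. The oracle can be taken strict.
\item[(b)] Local oracle, $\gamma\le2$, $\nu\ge\gamma(\gamma+1)/(\gamma-1)$ and $c>\max\{2\rho-1,\gamma/\nu\}$.
\item[(c)] Global oracle, any $\gamma$ and $\rho$, and $c>c^*$. The oracle can be taken strict if $\rho>1/\sqrt3$, or if $\rho>1/2$ and $\gamma\le2+\rho$.
\end{itemize}
\end{theorem}
So the threshold of Theorem~\ref{thm:global} is always optimal, and those of Theorems~\ref{thm:free} and~\ref{thm:local}(i) are optimal in the stated ranges. Moreover, the query bound of Theorem~\ref{thm:local}(i) cannot be made polynomial in $1/\eps$.

\begin{theorem}\label{thm:exp}
For an integer $t\ge2$, let $k=2$, $\gamma=1+1/(3t)$, $\rho=1/3$, $\nu=5t+1$ and $c=\gamma/\nu$. Recovering admissible clusterings from $(\nu,\rho)$ local oracles with probability $2/3$ requires $\Omega(2^t)$ queries.
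\end{theorem}

\section{Conclusion and Future Work}
Negative answers allow exact recovery well beyond the range in which a central point can confirm its whole cluster. They remove the centrality assumption for local oracles up to $\nu=1+\sqrt2$, and they lead to the optimal constant for global oracles. We have not determined the local threshold for all parameters. Nor have we determined the threshold for strict global oracles outside the range of Theorem~\ref{thm:lower}(c); their abstentions carry extra information. The polynomial in Theorem~\ref{thm:free} has a large degree, and the exponents $1/\eps$ and $1/\eps^2$ in Theorems~\ref{thm:exp} and~\ref{thm:local}(i) do not match.

\appendix
\section{Common Tools}
Put $\lambda=\nu-1$. For Algorithms~\ref{alg:sdp} and~\ref{alg:tour} we prove success probability $2/3$. A majority vote over $O(\log(1/\delta))$ independent runs raises it to $1-\delta$.

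\begin{proof}[Proof of Lemma~\ref{lem:list}]
Call a nonempty $B\subseteq\cX$ a \emph{gap ball} if every point of $\cX\setminus B$ is farther than $(1+\eps/4)\max_{x\in B}d(x,z)$ from $z$. Gap balls are nested and are found by sorting. Let $\cL(z)$ consist of the largest $\lfloor17k/\eps^2\rfloor$ of them, or all of them if there are fewer.

Let $C$ be as in the statement. Its points are within $(1+\eps/3)r(C)$ of $z$, and all other points are farther than $(1+2\eps/3)r(C)$. Since $(1+\eps/4)(1+\eps/3)\le1+2\eps/3$, it is a gap ball.

Let $B_1\subsetneq B_2\subsetneq\cdots$ be the larger gap balls, and let $y_i\in B_i$ be farthest from $z$, at distance $R_i>0$. Then $y_i\notin C$. Suppose $y_i,y_j$ with $i<j$ lie in one true cluster $D$, and take $x\in C$. By~\eqref{eq:gap},
\[R_j-R_i\le2r(D)<2d(y_i,x)/\eps\le4R_i/\eps.\]
Also $R_j\ge(1+(j-i)\eps/4)R_i$, so $j-i\le16/\eps^2$. Thus there are at most $17(k-1)/\eps^2$ sets $B_i$, and $C\in\cL(z)$.
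\end{proof}

For a weighted sample and a true cluster $C$, put $w(C)=\sum_{i:x_i\in C}w_i$ and $s(C)=\sum_{i:x_i\in C}w_i(x_i-\mu(C))$. If $p>0$ on $C$, then $\E w(C)=|C|$ and $\E s(C)=0$. If $p\ge\alpha/|C|$ on $C$, then $\sum_{x\in C}1/p(x)\le|C|^2/\alpha$, and independence gives
\begin{equation}\label{eq:var}
\operatorname{Var}w(C)\le\frac{|C|^2}{\alpha N},\qquad\E\|s(C)\|^2\le\frac{|C|^2r(C)^2}{\alpha N}.
\end{equation}

\section{Proof of Theorem~\ref{thm:free} for $\nu\le1+\sqrt2$}\label{app:sdp}
We first show that the not-sure partners of an outside point lie on one side of a cluster.

\begin{lemma}\label{lem:cap}
Let $C$ be a true cluster, let $y\in\cX\setminus C$, and let $e$ be the unit vector from $\mu(C)$ towards $y$. Every $x\in C$ with $Q(x,y)\ne-1$ satisfies $\langle x-\mu(C),e\rangle\ge\eps r(C)/2$. Moreover, $Q(x,y)=-1$ for at least an $\eps/3$ fraction of the points $x\in C$.
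\end{lemma}
\begin{proof}
Put $r=r(C)$. If $r=0$, the answer must be $-1$. Otherwise put $Y=d(y,\mu(C))>\gamma r$ and $u=x-\mu(C)$. If $Q(x,y)\ne-1$, then $Y^2-2Y\langle u,e\rangle+\|u\|^2=d(x,y)^2<2\|u\|^2$. Hence
\[\langle u,e\rangle>\frac{Y^2-r^2}{2Y}\ge\frac{\gamma^2-1}{2\gamma}\,r\ge\frac{\eps r}2.\]
The numbers $\langle u,e\rangle$ average to zero over $C$ and are at least $-r$. So the fraction $f$ of negative answers satisfies $(1-f)\eps/2\le f$, which gives $f\ge\eps/3$.
\end{proof}

\begin{lemma}\label{lem:denoise}
Let $\Delta=\sum_C\|s(C)\|^2/w(C)$, summed over the true clusters that meet the sample. Then
\[\sum_jw_j\,d(z_j,\mu_{x_j})^2\le81k\eps^{-4}(\Delta+\xi).\]
\end{lemma}
\begin{proof}
Write $i\in C$ for $x_i\in C$. Put $u_i=x_i-\mu_{x_i}$ and $H_{ij}=\frac12(\|u_i\|^2+\|u_j\|^2-d(x_i,x_j)^2)$. Every feasible $Z$ satisfies
\[\textstyle\langle H,Z\rangle=\sum_iw_i\|u_i\|^2-F(Z).\]
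Within a cluster, $H_{ij}=\langle u_i,u_j\rangle$. Across clusters, $Z_{ij}>0$ implies $d(x_i,x_j)^2<2\min\{\|u_i\|^2,\|u_j\|^2\}$, so $H_{ij}>0$. The matrix with entries $w_iw_j/w(C)$ inside each cluster $C$ and zeros elsewhere is feasible, and its inner product with $H$ is $\Delta$. Therefore the computed $Z$ satisfies
\begin{equation}\label{eq:opt}
\sum_C\sum_{i,j\in C}Z_{ij}\langle u_i,u_j\rangle\le\langle H,Z\rangle\le\Delta+\xi.
\end{equation}
Let $W=\operatorname{diag}(w)$. The matrix $W-Z$ is a graph Laplacian, so $0\preceq Z\preceq W$ and hence $ZW^{-1}Z\preceq Z$. For every index $j$ define
\[\textstyle g_{C,j}=\sum_{i\in C}Z_{ij}u_i/w_j,\qquad\ell_{C,j}=\sum_{i\in C}Z_{ij}/w_j.\]
Apply $ZW^{-1}Z\preceq Z$ to each coordinate of $(u_i\mathbf 1[i\in C])_i$ and use~\eqref{eq:opt}. This gives
\begin{equation}\label{eq:g}
\sum_C\sum_jw_j\|g_{C,j}\|^2\le\Delta+\xi.
\end{equation}

Fix $j$ and let $D$ be the true cluster of $x_j$. Then
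\[\textstyle z_j-\mu(D)=\sum_Cg_{C,j}+\sum_{C\ne D}\ell_{C,j}(\mu(C)-\mu(D)).\]
Suppose $C\ne D$ and $Z_{ij}>0$ for some $i\in C$. Then $d(x_i,x_j)<\sqrt2\,r(C)$, and~\eqref{eq:gap} gives $r(D)<\sqrt2\,r(C)/\eps$. So $d(\mu(C),\mu(D))\le r(C)+d(x_i,x_j)+r(D)\le4r(C)/\eps$. On the other hand, Lemma~\ref{lem:cap} with $y=x_j$ gives $\|g_{C,j}\|\ge\ell_{C,j}\eps r(C)/2$. Hence $d(z_j,\mu(D))\le9\eps^{-2}\sum_C\|g_{C,j}\|$. The Cauchy--Schwarz inequality and~\eqref{eq:g} finish the proof.
\end{proof}

\paragraph{Parameters} Let $d_{\min}$ be the smallest distance between distinct points of $\cX$, and set
\begin{gather*}
A=12k^2,\qquad G=8Ak(\ln k+2),\qquad T=4kG/\eps^2,\qquad N=\lceil2\cdot10^5k^2A^2T/\eps^6\rceil,\\
M=\lceil(24kA/\eps)\ln(17kAN/\eps^2)\rceil,\qquad\xi=\eps^6d_{\min}^2/(10^5k).
\end{gather*}
A round asks at most $N^2+17kNM/\eps^2$ queries. To solve the program, take the off-diagonal entries not forced to zero as variables. The feasible region is bounded, and by diagonal dominance it contains the cube in which all variables lie in $[0,\min_iw_i/(2N)]$. So the ellipsoid method finds $Z$ in polynomial time.

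Assume that all earlier rounds were correct, so $U$ is a union of $k'$ true clusters, and let $|U|>k'$. It suffices to show that the round fails with probability at most $1/(3k)$. Below, $C$ ranges over the true clusters in $U$. Put $\psi(B)=|B|r(B)^2$ and $\Psi=\max_C\psi(C)$. Some cluster has at least two points, so $\Psi\ge d_{\min}^2/2$.

\paragraph{Phase 1} The $k$-means++ seeds are data points whose expected cost is at most $8(\ln k'+2)$ times the optimal $k'$-means cost~\cite{av}. That optimum is at most $k\Psi$. So $\Gamma\le G\Psi$ except with probability $1/A$. In that case we claim
\begin{equation}\label{eq:p}
p(x)\ge r(C)^2/(T\Psi)\qquad(x\in C).
\end{equation}
If $d(x,S)\ge\eps r(C)$, the first term of $p$ suffices. Otherwise~\eqref{eq:gap} shows that the seed of $x$ lies in $C$, and that each point of $V(x)\setminus C$ contributes at least $\eps^2r(C)^2$ to $\Gamma$. Then $|V(x)|\le|C|+\Gamma/(\eps r(C))^2\le2G\Psi/(\eps r(C))^2$, and the second term suffices.

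By~\eqref{eq:p}, we can use~\eqref{eq:var} with $\alpha=\psi(C)/(T\Psi)$ when $r(C)>0$. When $r(C)=0$ we have $s(C)=0$. By the Markov and Chebyshev inequalities, except with probability $3k/A$, every $C$ satisfies
\[w(C)\le A|C|,\qquad\|s(C)\|^2\le A|C|T\Psi/N,\qquad w(C)\ge|C|/2\ \text{ if }\psi(C)\ge4AT\Psi/N.\]
A cluster with $\psi(C)\ge4AT\Psi/N$ contributes at most $2AT\Psi/N$ to $\Delta$. Any other contributes at most $w(C)r(C)^2\le4A^2T\Psi/N$. Thus $\Delta+\xi\le\eps^6\Psi/(25000k)$, and Lemma~\ref{lem:denoise} bounds $\sum_jw_jd(z_j,\mu_{x_j})^2$ by $\eps^2\Psi/288$. Consequently, for every set $B$ with $\psi(B)\ge\Psi$,
\begin{equation}\label{eq:bad}
\text{the indices $j$ with }d(z_j,\mu_{x_j})>\eps r(B)/6\text{ have total weight at most }|B|/8.
\end{equation}

\paragraph{Phase 2} Let $C^*$ be a true cluster with $\psi(C^*)=\Psi$. It has $w(C^*)\ge|C^*|/2$, so by~\eqref{eq:bad} and Lemma~\ref{lem:list} it is a candidate. It is never discarded. It remains to show that every candidate $B$ with $\psi(B)\ge\Psi$ is either true or likely to be discarded.

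Put $r=r(B)>0$. By~\eqref{eq:bad}, indices of total weight at least $|B|/8$ have $z_j$ within $\eps r/6$ of both $\mu(B)$ and $\mu_{x_j}$. So some true cluster $C$ satisfies
\[d(\mu(C),\mu(B))\le\eps r/3,\qquad|C|\ge w(C)/A\ge|B|/(8kA).\]
The points of $B$ are within $(1+\eps/3)r$ of $\mu(C)$, and all others are farther than $(1+2\eps/3)r$. Thus $B$ and $C$ are both cut out by balls around $\mu(C)$, and they are nested. If $B\subsetneq C$, then $r(C)>r$ and $\psi(C)>\Psi$, which is impossible.

Suppose $C\subsetneq B$. The margin of $C$ gives $r(C)<(1+\eps/3)r/(1+\eps)\le(1-\eps/3)r$. A point of $B$ farthest from $\mu(B)$ is at distance at least $(1-\eps/3)r$ from $\mu(C)$, so it is outside $C$. By Lemma~\ref{lem:cap}, each of the $M$ queries returns $-1$ with probability at least $\eps/(24kA)$. There are at most $17kN/\eps^2$ candidates, so all such $B$ are discarded except with probability $1/A$.

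In total the round fails with probability at most $(3k+2)/A\le1/(3k)$. \qed

\section{Analysis of Algorithm~\ref{alg:tour}}\label{app:tour}
We treat three cases:
\begin{itemize}
\item[(I)] a local oracle with $\lambda\le2\rho$, and $c=1$;
\item[(II)] either oracle, with $c\le2\rho-1$;
\item[(III)] a local oracle with $c\le\gamma/\nu$.
\end{itemize}
They give the rest of Theorem~\ref{thm:free}, Theorem~\ref{thm:local}(i), and the first case of Theorem~\ref{thm:global}.

If $B$ is a true cluster and $x\in B$, the following rules hold. For $y\in B$ we have $Q(x,y)\ne-1$, and $Q(x,y)=1$ if $d(x,y)\le2\rho r(B)$. For $y\notin B$ we have $Q(x,y)\ne1$, and a local oracle gives $Q(x,y)=-1$ if $d(x,y)\ge\lambda d(x,\mu(B))$. An answer that breaks one of these rules \emph{refutes} $B$.

\begin{lemma}\label{lem:test}
Any two distinct admissible sets $B,B'$ have a test of at most two queries with the following property. If neither set is refuted, then $B\cap B'=\emptyset$ in cases (I) and (II), and $Q(a(B),a(B'))=-1$ in case (III).
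\end{lemma}
\begin{proof}
In (I) and (II) only intersecting sets need a test.

(I) We choose $x\in B\cap B'$ and $y\in B\setminus B'$ with $d(x,\mu(B'))\le r(B)$. If the sets are not nested, name them so that $r(B)\ge r(B')$, and any choice works. If $B'\subsetneq B$, take $x=a(B')$. This works because the mean squared distance of $B'$ from $\mu(B')$ is at most that from $\mu(B)$. Now query $(x,y)$. If $d(x,y)\le2\rho r(B)$, the answer $1$ refutes $B'$ and any other refutes $B$. Otherwise $d(x,y)\ge\lambda d(x,\mu(B'))$, so the answer $-1$ refutes $B$ and any other refutes $B'$.

(II) Name the sets so that there is $y\in B\setminus B'$, and take $x\in B\cap B'$. Query $a(B)$ against $x$ and $y$. Both distances are at most $(1+c)r(B)\le2\rho r(B)$, so both answers are $1$ unless $B$ is refuted. One of the two pairs has exactly one point in $B'$, and the answer $1$ on it refutes $B'$.

(III) If $D$ is admissible and $y\notin D$, then $d(a(D),y)>(\gamma-c)r(D)\ge\lambda c\,r(D)$. So any answer on $(a(D),y)$ other than $-1$ refutes $D$. Name the sets so that there is $y\in B\setminus B'$, and query $a(B')$ against $y$ and $a(B)$. If neither set is refuted, the first answer is $-1$. Hence $a(B')\notin B$, and so the second answer is $-1$.
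\end{proof}

Order the true clusters so that $|C_1|\ge\dots\ge|C_k|$. Suppose that $C_1,\dots,C_{j-1}\in\cF$ at the start of round $j$. We show that $C_1,\dots,C_j\in\cF$ at its end, except with probability $1/(3k)$. Since $|\cF|\le k$, the output is then $\cC$ with probability at least $2/3$.

\paragraph{The distribution} The indicator of $U=C_j\cup\dots\cup C_k$ lies in the range of $\Pi$. For $x\in U$ this gives $1=\langle\Pi\mathbf 1_{\{x\}},\mathbf 1_U\rangle\le\sqrt{\Pi_{xx}|U|}$. Since $|U|\le k|C_j|$ and $\operatorname{tr}\Pi\le k+1$, we have $p\ge\alpha/|C_j|$ on $C_j$, where $\alpha=1/(k(k+1))$.

\paragraph{Trial centers} By Lemma~\ref{lem:list}, $C_j$ enters $\cF$ if some trial center is within $\eps r(C_j)/3$ of $\mu(C_j)$.

In case (I), draw a weighted sample of size $N=\lceil120k/(\alpha\eps^2)\rceil$ and query all its pairs. For each $i$ and each $\theta\in\{d(x_i,x_l):l\le N\}$, take as a trial center the weighted mean of the points $x_l$ such that
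\[Q(x_i,x_l)=1,\quad\text{or}\quad Q(x_i,x_l)=0\text{ and }d(x_i,x_l)>\theta.\]
Let $x_i\in C_j$. A not-sure partner of $x_i$ is farther than $2\rho r(C_j)$ if it is in $C_j$, and nearer than $\lambda h(x_i)\le2\rho r(C_j)$ if it is not. So some $\theta$ selects exactly the sampled points of $C_j$, and yields the center $\mu(C_j)+s(C_j)/w(C_j)$. By~\eqref{eq:var}, $w(C_j)\ge|C_j|/2$ and $\|s(C_j)\|\le\eps|C_j|r(C_j)/6$, except with probability $40/(\alpha\eps^2N)\le1/(3k)$.

In cases (II) and (III), let $t=\lceil18/\eps^2\rceil$ and take the means of $\lceil2\alpha^{-t}\ln(3k)\rceil$ independent $t$-tuples drawn from $p$. The mean of a uniform tuple in $C_j^t$ has expected squared error at most $r(C_j)^2/t$. So at least half of these tuples are accurate enough, and each has probability at least $(\alpha/|C_j|)^t$ under $p$. All trials fail with probability at most $1/(3k)$.

\paragraph{Elimination} True clusters are never refuted. In case (III), the points $a(B)$ of the surviving sets lie in distinct true clusters, so at most $k$ sets survive. In cases (I) and (II) the survivors are disjoint, so those other than $C_1,\dots,C_{j-1}$ lie in $U$. As $|U|\le(k-j+1)|C_j|$, at most $k$ survivors in all have size at least $|C_j|$. In every case $C_1,\dots,C_j$ are kept.

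A round handles $\mathrm{poly}(k/\eps)$ sets in case (I) and $k^{O(1/\eps^2)}$ sets otherwise. The query and time bounds follow. \qed

\section{Proof of Theorem~\ref{thm:local}(ii) and the Second Case of Theorem~\ref{thm:global}}
\paragraph{The tree} Here $\gamma\ge2+c$. Suppose admissible sets $B,B'$ intersect, with $r(B)\ge r(B')$. Every point of $B'$ is within $(1+c)r(B')\le(\gamma-1)r(B)$ of $a(B')$. By~\eqref{eq:gap}, first $a(B')\in B$, and then $B'\subseteq B$. So the admissible sets and $\cX$ form a tree under inclusion. Its leaves are the singletons, and each other node is partitioned by at least two children.

An admissible $B$ lies within $(1+c)r(B)\le2r(B)$ of $a(B)$, and all other points are farther than $(\gamma-c)r(B)\ge2r(B)$. The tree is therefore found by checking the at most $n^2$ sets cut out by balls around data points.

\paragraph{Test pairs} For disjoint nodes $D,D'$ we choose a pair in $D\times D'$ whose answer is $-1$ if both nodes are true clusters. For a global oracle with $c\le\rho$, take $(a(D),a(D'))$.

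For a local oracle, name the nodes so that $\eta=d(a(D),\mu(D))$ is at least $\eta'=d(a(D'),\mu(D'))$. Take $y=a(D')$ and a point $x\in D$ with $\langle x-\mu(D),y-\mu(D)\rangle\le0$. Such a point exists because $\mu(D)$ is the mean. Since $\lambda^2=1+\nu(\nu-2)\le1+\gamma^2/c^2$,
\[d(x,y)^2\ge\gamma^2r(D)^2+\eta^2\ge(\gamma^2/c^2+1)\eta^2\ge(\lambda\eta')^2.\]
So the oracle cannot abstain when $D,D'$ are true clusters.

\paragraph{The search} Put $\ell=\lceil\log_2(2k^2/\delta)\rceil$ and start at the root. If the current node $B$ is a leaf, output it. Otherwise pick two of its children. From each, walk down through uniformly random children and record the first $\ell$ nodes, starting with the child itself and stopping at a leaf. Query the test pairs of all pairs of nodes, one from each walk. If some answer is $-1$, recurse on all children of $B$. Otherwise output $B$.

A true cluster is never split. If $B$ is a union of several true clusters, then each child of $B$ is a union of true clusters, and each walk eventually meets one. A given cluster beyond position $\ell$ is reached with probability at most $2^{-\ell}$. So both walks record a true cluster, and $B$ is split, except with probability $2k2^{-\ell}\le\delta/k$. At most $k-1$ nodes need splitting, and at most $2k-1$ are visited. The search thus recovers $\cC$ with at most $2k\ell^2$ queries. \qed

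\section{Proofs of the Impossibility Results}
Given two clusterings, call a pair \emph{disputed} if it is together in exactly one of them. If both clusterings permit the answer $0$ on every disputed pair, they have a common oracle: answer $0$ on those pairs and correctly elsewhere. We use two devices.

\emph{Copies.} Some points are repeated a number of times proportional to $W$, and we compute in the limit $W\to\infty$. All radii are positive and all inequalities needed are strict. They therefore hold for large finite $W$, and still hold once the copies are moved slightly apart.

\emph{Bending.} Some examples are discrete and periodic under a lattice whose Gram matrix is a multiple of a rational one. Choose a finite-index sublattice with an orthogonal basis, and take the quotient by $L$ times this sublattice. Bend each basis direction, preserving arc length, into a circle in its own plane. This gives a finite Euclidean dataset. Quotient distances are multiplied by a factor in $[2/\pi,1]$, which tends to $1$ on bounded distances as $L\to\infty$. Distances to means are continuous functions of pairwise distances. By periodicity, our strict inequalities survive for large $L$.

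In each example, the distances computed also show that every point is nearest to its own mean.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Choose $D$ with $\max\{\sqrt2,2\rho\}<D<\min\{\lambda,2\}$. Put $s=\lfloor2/(D^2-2)\rfloor+1\ge2$, and define $t\in(0,1]$ by $t^2=(s-1)(D^2-2)/2$. Let $v_1,\dots,v_s\in\R^{s-1}$ be unit vectors forming a regular simplex, so that
\begin{equation}\label{eq:simplex}
\Big\|\sum_in_iv_i\Big\|^2=\frac{s\sum_in_i^2-(\sum_in_i)^2}{s-1}.
\end{equation}
Let $\Lambda=\{2\sum_in_iv_i:n_i\in\mathbb Z,\ \sum_in_i=0\}$. The \emph{sites} of type $i$ are the points $q+v_i$ with $q\in\Lambda$. They can be grouped in two ways:
\[\{q+v_i:i\le s\}\quad(q\in\Lambda),\qquad\text{or}\qquad\{q'-v_i:i\le s\}\quad(q'\in\Lambda+2v_1).\]
The reflection $x\mapsto2v_1-x$ preserves types and exchanges the groupings. No two sites are together in both. Replace each site $x$ of type $i$ by the points $(tx,\pm\sqrt{1-t^2}\,f_i)$, where $f_1,\dots,f_s$ are orthonormal. This gives two clusterings whose clusters all have the same size. In both, every point is at distance $1$ from its mean.

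Consider the group centered at $0$. A site outside it has an integer coefficient vector with sum $1$, exactly one odd entry, and at least two nonzero entries. So $\sum_in_i^2\ge5$. By~\eqref{eq:simplex}, its points have squared distance from the mean at least
\[t^2\,\frac{5s-1}{s-1}+1-t^2=1+2s(D^2-2)>5.\]
By symmetry both clusterings have $\gamma$-margin. A disputed pair has squared distance $2t^2s/(s-1)+2(1-t^2)=D^2$. Since $2\rho<D<\lambda$, both strict oracles answer $0$ on it.

On any other pair, both strict oracles compare the distance with the same threshold, $2\rho$ or $\lambda$. We must exclude ties before bending. Each squared distance between distinct points is $t^2\beta+(1-t^2)\kappa$ with $\beta\ne\kappa$. Indeed, $(\beta,\kappa)=(0,4)$ within a site, $\beta\ge8>\kappa$ for distinct sites of one type, and $\beta>2=\kappa$ for distinct types. So ties occur for only countably many $D$. Avoid these values and bend.
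\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Choose a rational $b\ne1/2$ with $\max\{2\rho-1,\gamma/\nu\}<b<c$. We have $\nu\ge6$, because $\gamma(\gamma+1)-6(\gamma-1)=(\gamma-2)(\gamma-3)\ge0$.

Suppose $b>1/2$. Place sites on a line at spacing $1+b$, with multiplicities alternating between $W$ and $bW$. Match adjacent sites in either of the two possible ways. Each cluster has radius $1$, its heavier site is at distance $b$ from its mean, and the nearest outside point is at distance $1+2b>\gamma$. Disputed pairs have distance $1+b$, and $2\rho<1+b<\lambda b$. Bending completes this case.

Suppose $b<1/2$. We claim that $\nu b>(1+b)/(1-b)$. Put $b_0=(\gamma-1)/(\gamma+1)$. If $b\le b_0$, then $(1+b)/(1-b)\le\gamma<\nu b$. Otherwise the claim holds because $\nu x(1-x)-(1+x)$ is strictly concave and is nonnegative at $b_0$ and at $1/2$. So we can choose $g$ with
\[\max\{\gamma,(1+b)/(1-b)\}<g<\nu b,\qquad\text{and put}\quad R=(g-b)/(1+b)<g.\]
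In the plane, let $A$ consist of $W$ copies of each of $(-g,\pm1)$ and the single point $(b-g,0)$. Let $A'=-A$. Let $Y$ consist of copies of the origin, in such number that the mean of $A\cup Y$ tends to $(-R,0)$. Compare $\{A\cup Y,A'\}$ with $\{A,Y\cup A'\}$.

The set $A$ has radius $1$ and a point at distance $b$ from its mean. The nearest outside point is at distance $g>\gamma$. In $A\cup Y$, the distances to the mean are $R$, $bR$ and $\sqrt{(g-R)^2+1}$. The last is less than $R$, since this is equivalent to $(g+1)(g(1-b)-(1+b))>0$. So the radius is $R>1$, and outside points are at distance at least $(2+b)R>\gamma R$. Both clusterings are therefore admissible.

By symmetry it suffices to check the disputed pairs in $A\times Y$. Their distance is at least $g-b=(1+b)R>2\rho R$, so $0$ is permitted when they are together. When they are apart we need $g-b<\lambda b$ and $\sqrt{g^2+1}<\lambda$. The first is $g<\nu b$. For the second, $b<(g-1)/(g+1)$ gives $\nu>g(g+1)/(g-1)>g+2$.
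\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Since $c^*<c\le1$, we have $\rho<1$, and either $c>\max\{2\rho-1,\gamma-2\}$ or $c>\rho$. If $\gamma\le2+\rho$, the first alternative holds.

\emph{First alternative.} Choose a rational $b\ne\rho$ with $\max\{0,2\rho-1,\gamma-2\}<b<c$, and then $\eta$ with $\max\{0,\rho-b\}<\eta<(1-b)/2$. On a line, let $A$ consist of $W$ copies of $-(1+b)$ and the single point $-(1+b+\eta)$. Let $A'=-A$, and let $Y$ be $bW$ copies of $0$. Compare $\{A\cup Y,A'\}$ with $\{A,Y\cup A'\}$.

The set $A\cup Y$ has mean $-1$. Its points are at distances $b$, $b+\eta\in(\rho,1)$ and $1$ from the mean, and outside points are at distance at least $2+b>\gamma$. The set $A$ has radius $\eta$ and its mean tends to its repeated point. It has $\gamma$-margin because $\gamma\eta<(2+b)(1-b)/2<1+b$. So both clusterings are admissible. A disputed pair has distance at least $1+b>2\rho$, and contains a point $y\in Y$, for which $h(y)>\rho r_y$. Hence $0$ is permitted in both clusterings.

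If $\rho>1/2$, the two strict oracles agree on the remaining pairs as well. Inside $A$, $A'$ or $Y$, both answer $1$. On $A\times A'$, both answer $-1$ if $b<\rho$ and both points are repeated ones, and both answer $0$ otherwise.

\emph{Second alternative.} Choose a rational $b\in(\rho,c)$. A \emph{block} consists of equally many copies of the vertices of an equilateral triangle of circumradius $b$, and one point at height $1$ on its axis. In the limit it has radius $1$, its points are at distance $b$ or $1$ from its mean, and its diameter is $\max\{\sqrt3\,b,\sqrt{1+b^2}\}$.

Let $A_1,A_2$ be blocks with multiplicities $W$ and $bW$, scaled by a tiny factor, with means at distance $1+b$. As the factor tends to $0$, their points are at distances $b$ and $1$, respectively, from the mean of $A_1\cup A_2$. Place a congruent pair $A_3,A_4$ far away. The clusterings $\{A_1\cup A_2,A_3,A_4\}$ and $\{A_1,A_2,A_3\cup A_4\}$ are admissible. In both, every point has $h(x)>\rho r_x$, and $1+b>2\rho$. So answering $1$ inside blocks and $0$ elsewhere is a common oracle. If $\rho>1/\sqrt3$ and $b$ is close to $\rho$, the diameter of a block is less than $2\rho$ times its radius, and this oracle is strict for both.
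\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $e_0,\dots,e_t$ be orthonormal. For $\sigma\in\{\pm1\}^t$ put $q_\sigma=e_0+\frac1{2t}\sum_{i\ge1}\sigma_ie_i$. The dataset has $tW$ copies of each of $\pm2e_0$, $W$ copies of each $\pm e_i$ with $i\ge1$, and all the single points $\pm q_\sigma$. Let $C_\sigma$ consist of the points with positive $e_0$-coordinate and the copies of all $\sigma_ie_i$. The true clustering is $\{C_\sigma,-C_\sigma\}$ for a uniform $\sigma$.

In the limit $C_\sigma$ has mean $q_\sigma$ and squared radius $2-\frac3{4t}$. Outside points are at squared distance at least $2+\frac5{4t}$. The ratio exceeds $1+1/t\ge\gamma^2$, so the clustering is admissible.

Let $Q_0$ be $1$ on copies of one point and on pairs whose $e_0$-coordinates are both positive or both negative. Let it be $0$ elsewhere. Same-cluster pairs with $Q_0=0$ have distance more than $1>2\rho r(C_\sigma)$. Every point other than $\pm q_\sigma$ has $\lambda h\ge5t\cdot(1/t)=5$, while the dataset has diameter $4$. So $Q_0$ becomes a local oracle for $\sigma$ once we change it to $-1$ on the cross-cluster pairs that contain $q_\sigma$ or $-q_\sigma$.

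Fix the random bits of an algorithm that asks at most $J$ queries, and run it against $Q_0$. It touches $\pm q_\sigma$ for at most $2J$ values of $\sigma$. For all other values it sees these same answers and gives the same output. Its success probability is therefore at most $(2J+1)/2^t$.
\end{proof}

\end{document}
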